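# OPTIMAL POINT-WISE ESTIMATION OF THE VOLATILITY DENSITY IN GARCH-TYPE MODELS WITH FADING MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a GARCH-type model $Y_t=X_tZ_t$ the volatility $X_t$ is a function of the past returns, yet estimators of its density are usually judged against lower bounds for independent data. This paper determines the point-wise minimax rate, up to constant factors, for a time series model of infinite order. The volatility is bounded away from $0$ and $\infty$, and is an unknown Lipschitz function of the whole past in which lag $j$ has weight $e^{-\lambda j}$. Its density is locally Hölder of order $s$, and the law of $Z_t$ is known. The lower bounds require the Lipschitz and Hölder radii to be large enough. Put $\delta_n=\exp(-\sqrt{2\lambda\ln n})$. When $Z_t$ is a product of $v$ uniform variables, the minimax rate is $(\delta_n^v/n)^{s/(2s+2v+1)}$. For a class of analytic innovation laws that includes the Gaussian, it is $(\delta_n/\sqrt{\ln n})^s$. For uniform products and for the Gaussian law, the deconvolution rate is thus improved by more than any power of $\ln n$, but by no power of $n$. A data-driven estimator that knows neither the smoothness nor the memory attains the second rate exactly, and the first up to a logarithmic factor.

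*Mathematics subject classification:* 62G07, 62G20, 62M10.

*Key words:* GARCH-type model, Fading memory, Point-wise risk, Minimax lower bound, Data-driven.

## 1. Introduction

A basic problem in nonparametric econometrics is to recover the distribution of the volatility from observed returns. We study it in the stationary model

$$Y_t=X_tZ_t,\qquad X_t=F(Y_{t-1},Y_{t-2},\dots),\qquad t\in\mathbb Z.\tag{1.1}$$

Here $Z_t$ has a known density $f_Z$ and is independent of $\mathcal F_{t-1}:=\sigma(Y_u,\,u<t)$. The function $F$ is unknown. The aim is to estimate the density $f$ of $X_t$ at a point $x_0$ from $Y_1,\dots,Y_n$.

The usual approach is deconvolution, which uses only the independence of $X_t$ and $Z_t$. When $Z_t$ is a product of $v$ uniform variables, Chesneau [5] and Cao & Wei [4] studied wavelet estimators under integrated risks. For i.i.d. data and local Hölder smoothness $s$, Wu, Wang & Zeng [17] obtained point-wise upper and lower bounds of order $n^{-s/(2s+2v+1)}$, as well as a data-driven estimator with rate $(\ln n/n)^{s/(2s+2v+1)}$. For Gaussian innovations the deconvolution rate is $(\ln n)^{-s}$, see Fan [9]. Van Es, Spreij & van Zanten [8] and Comte, Dedecker & Taupin [6] showed that the i.i.d. rates remain attainable for general ARCH processes.

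An i.i.d. lower bound does not apply to (1.1), because the past carries information on $X_t$. In models of finite order one can estimate the volatility function itself, see [7] for a recent treatment. In a model of infinite order, no part of the past can be ignored, and it is not clear how much of that information is usable. We answer this question when the memory fades geometrically, as it does in GARCH recursions.

Fix $a\in(0,1)$ and an open interval $\Omega\ni x_0$ whose closure lies in $(a,1)$. For $\rho=e^{-\lambda}\in(0,1)$ and $B>0$, let $\mathcal M(\rho,B)$ be the set of all $F:\mathbb R^{\mathbb N}\to[a,1]$ such that

$$|F(y)-F(y')|\le B\sup_{j\ge1}\rho^j\big(|y_j-y_j'|\wedge1\big).\tag{1.2}$$

This is a Lipschitz form of the fading memory of Boyd & Chua [1]. It covers every recursion $X_t=G(X_{t-1},Y_{t-1})\in[a,1]$ with

$$|G(x,y)-G(x',y')|\le b|x-x'|+c(|y-y'|\wedge1),\qquad b<\rho,$$

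if $B\ge c/(\rho-b)$. When $|Z_t|\le1$, it also covers the models $X_t^2=c_0+\sum_{j\ge1}c_jY_{t-j}^2$ with $c_j\ge0$, $c_0\ge a^2$, $\sum_{j\ge0}c_j\le1$ and $\sum_j c_j\rho^{-j}<\infty$, for a suitable $B$. Unbounded volatilities, such as that of the linear Gaussian GARCH model, are not covered. Stationarity and mixing need not be assumed, since they follow from (1.2) by Lemma 2.1.

With $N=\lceil s\rceil-1$, let $H^s(\Omega,M)$ consist of the functions on $\Omega$ whose derivatives of order at most $N$ are bounded by $M$ and which satisfy $|f^{(N)}(x)-f^{(N)}(y)|\le M|x-y|^{s-N}$. Let $\Sigma=\Sigma(s,M,\rho,B)$ be the set of $F\in\mathcal M(\rho,B)$ for which the stationary law of $X_t$, restricted to $\Omega$, has a density $f\in H^s(\Omega,M)$. Outside $\Omega$ that law is arbitrary and may have atoms. For $1\le p<\infty$, put

$$R_{p,n}(\widehat f_n,\Sigma):=\sup_{F\in\Sigma}\big[E|\widehat f_n(x_0)-f(x_0)|^p\big]^{1/p}.$$

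Write $r(g,z):=e^gf_Z(e^gz)/f_Z(z)$. Throughout, the innovations satisfy one of the following two conditions.

**(U)** $Z=U_1\cdots U_v$, where $v\ge1$ and the $U_i$ are independent and uniform on $(0,1)$.

**(A)** $EZ^2<\infty$, and $f_Z$ is bounded, positive on $(0,\infty)$, and either positive or zero throughout $(-\infty,0)$. For some $r_1>0$, each function $g\mapsto r(g,z)$ extends holomorphically to $|g|<r_1$, and $r^*(z):=\sup_{|g|<r_1}|r(g,z)|$ satisfies $Er^*(Z)^2<\infty$.

The Gaussian, Laplace and exponential laws satisfy (A), as do the Student laws with finite variance. Define

$$\delta_n:=e^{-\sqrt{2\lambda\ln n}},\qquad
\psi_n:=\begin{cases}(\delta_n^v/n)^{\frac{s}{2s+2v+1}}&\text{under (U)},\\[1mm](\delta_n/\sqrt{\ln n})^{s}&\text{under (A)}.\end{cases}$$

The symbols $\lesssim$, $\gtrsim$ and $\sim$ denote inequalities up to constants independent of $n$ and $F$, and $n$ is always taken large enough.

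The paper is arranged as follows. Section 2 proves a lower bound, and Section 3 constructs estimators that attain it. Together they show that, for all sufficiently large fixed $B$ and $M$,

$$\inf_{\widehat f_n}R_{p,n}(\widehat f_n,\Sigma)\sim\psi_n .$$

The scale $\delta_n$ is the resolution at which there are about $n$ distinguishable pasts. Rates of this shape are familiar in functional regression [15]. The estimators first forecast $X_t$ to within $O(\delta_n)$, and then invert the noise only near the forecast. Section 4 removes the knowledge of $s,M,\rho$ and $B$.

Several tools are borrowed. Pairs of priors with matching moments and unbiased polynomial estimators come from Lepski, Nemirovski & Spokoiny [14] and Cai & Low [3], and a localized form appears in [13]. Reiß & Selk [16] use a preliminary localization to reduce variance under one-sided noise. The selection rule is of Goldenshluger–Lepski type [11], as in [17].

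## 2. Lower Bound

We work on the logarithmic scale. Put $\xi_t=\ln X_t$, $\xi_*=\ln x_0$ and $I=\ln\Omega$. The density of $\xi_t$ on $I$ is $\varphi(\xi)=e^\xi f(e^\xi)$. This change of variable affects Hölder radii and risks only by constant factors.

For $g\ge0$, $r(g,\cdot)$ is the likelihood ratio of $e^{-g}Z$ with respect to $Z$. Under (U), the variable $\Gamma=-\ln Z$ has the Gamma density $y^{v-1}e^{-y}/(v-1)!\le\min\{1,y^{v-1}\}$, and

$$r(g,Z)=e^g(1-g/\Gamma)^{v-1}\mathbf 1\{\Gamma>g\}.\tag{2.1}$$

In both cases, for small $t>0$,

$$E\sup_{0\le g\le t}|r(g,Z)-1|\lesssim t^{3/4},\qquad \bar f(y):=\sup_{a\le x\le1}x^{-1}f_Z(y/x)\in L^1\cap L^4.\tag{2.2}$$

Under (U), this follows from $|r-1|\lesssim t+\min\{1,t/\Gamma\}$ and $\bar f\le f_Z/a$. Under (A), it follows from Cauchy's estimate, the boundedness of $f_Z$, and a finite covering of $[\ln a,0]$ by intervals of length $r_1$. In addition, the densities of $xZ$, $a\le x\le1$, are bounded below on $[a/4,a/2]$.

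The first lemma uses a classical coupling, cf. [2].

**Lemma 2.1.** *Let $F\in\mathcal M(\rho,B)$. Two solutions of (1.1), started at time $0$ from arbitrary pasts, can be coupled so that*
$$P\{Y_t\ne Y_t'\text{ for some }t\ge m\}\lesssim e^{-cm},$$
*where $c>0$ does not depend on $F$. In particular, (1.1) has a unique stationary law.*

*Proof.* Use a maximal coupling at each step. If the last $i$ values agree, then by (1.2), (2.2) and the lower bound on the densities, the next values differ with probability at most $\gamma_i=\min\{1-c_0,C\rho^{3i/4}\}$, where $c_0>0$.

The length of the current run of agreements therefore dominates the Markov chain that moves from $i$ to $0$ with probability $\gamma_i$, and to $i+1$ otherwise. The return time $T$ of this chain to $0$ satisfies $P\{T=\infty\}=\prod_i(1-\gamma_i)>0$ and $P\{T=i+1\}\le\gamma_i$. Hence $E[e^{cT};T<\infty]<1$ for some $c>0$. By the renewal equation, the chain is at $0$ at time $t$ with probability $O(e^{-ct})$. Summing over $t\ge m$ gives the bound.

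The laws of solutions started at time $-m$ thus converge in total variation on every half-line $\{t\ge t_0\}$. The limit does not depend on the initial past, and it solves (1.1) by (1.2). $\square$

All our hypotheses are perturbations of one Markov chain. Choose $\ln a<u_-<\inf I$ and $\sup I<u_+<0$. Let $\Phi$ equal $u_-$ on $(-\infty,a/4]$, equal $u_+$ on $[a/2,\infty)$, and be affine in between. Put $u_t=\Phi(Y_{t-1})$. The *base chain* is given by $\xi_t=u_t$, and $P_0$ is its stationary law. Given $X_{t-1}=x$, the variable $u_t$ has a density $\pi(u|x)$ on $(u_-,u_+)$. This density is bounded below, and all its derivatives in $(u,x)$ are bounded.

For an integer constant $D_0$ to be chosen, let

$$D=\big\lceil\sqrt{2\ln n/\lambda}\,\big\rceil+D_0,\qquad d=D-1,\qquad \delta=\rho^D\sim\delta_n,\qquad \ell_j=\rho^{D-j}.$$

The *key* at time $t$ is $\kappa_t=(Y_{t-j}/\ell_j)_{2\le j\le D}\in\mathbb R^d$. Fix a constant $R\ge2$ with $1-1/R\ge\rho^{(s\wedge1)/8}$, and put

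$$A(\kappa)=\min\{1,(R-|\kappa|_\infty)_+\},\qquad q=(1-1/R)^d\ge\delta^{(s\wedge1)/8}.\tag{2.3}$$

We say that time $t$ *visits* $z\in\mathbb R^d$ if $|\kappa_t-z|_\infty<R$. A process is *admissible* if, given its past, each $Y_t$ has the law of $xZ$ for some $x\in[a,1]$. For such a process,

$$P\{t\text{ visits }z\mid\mathcal F_{t-D-1}\}\le\mu_R(z):=\prod_{j=2}^D\int_{|y-\ell_jz_j|<R\ell_j}\bar f(y)\,dy.\tag{2.4}$$

Note that $\int\mu_R(z)\,dz=(2R\|\bar f\|_1)^d$.

**Lemma 2.2.** *For each integer $J\ge1$ there are a constant $D_0$ and a Borel set $\mathcal G\subset\mathbb R^d$ such that, for every admissible process:*

(i). *$\mu_R(z)\le1/n$ for $z\in\mathcal G$;*

(ii). *if $t$ visits $z\in\mathcal G$, then given $\mathcal F_t$ the probability of another visit to $z$ in $(t,t+2n]$ is at most $\delta^J$;*

(iii). *with probability at least $1-\delta^{1/2}$, all points visited at a given time belong to $\mathcal G$.*

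*Proof.* Let $\mathcal G$ be the set of $z$ such that

$$\mu_R(z)\le\frac{\delta^J}{4n}\qquad\text{and}\qquad|\ell_2z_2-\ell_{2+i}z_{2+i}|\ge2R\ell_{2+i}\quad(1\le i\le2J+2).$$

Then (i) is clear. Since $Y_{t-2}$ is lag $2$ at time $t$ and lag $2+i$ at time $t+i$, the second condition prevents a return within $2J+2$ steps. A return after $i$ steps, with $2J+2<i\le D$, forces $2J+1$ observations after time $t$ into prescribed intervals of length $O(\delta)$. As $\bar f\in L^4$, this has probability $O(\delta^{3(2J+1)/4})$. For $i>D$ we use (2.4). Summing over $i$ proves (ii).

Every $z$ visited at time $t$ satisfies $\mu_R(z)\le\mu_{2R}(\kappa_t)$, and

$$E\mu_{2R}(\kappa_t)\le\prod_{j=2}^D4R\ell_j\|\bar f\|_2^2=C^d\rho^{(D-1)(D-2)/2}\le C^d\delta^{(D_0-3)/2}/n.$$

For large $D_0$ this is at most $\delta^{J+1}/(4n)$. So the first condition fails for some visited $z$ with probability at most $\delta$. The second can fail only if $|Y_{t-2}-Y_{t-2-i}|\le4R\ell_{2+i}$ for some $i\le2J+2$, which has probability $O(\delta^{3/4})$. This proves (iii). $\square$

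A *perturbation* is a function $g(u,\kappa)$ such that $u\mapsto u-g(u,\kappa)$ is a smooth increasing diffeomorphism of $\mathbb R$ and, for an absolute constant $C_0$,

$$0\le g\le C_0\delta,\qquad|g(u,\kappa)-g(u',\kappa')|\le C_0\big(|u-u'|+\delta|\kappa-\kappa'|_\infty\big).$$

It defines the model

$$\xi_t=u_t-g(u_t,\kappa_t).\tag{2.5}$$

Since $\delta/\ell_j=\rho^j\ge\delta$ for $j\le D$, this model lies in $\mathcal M(\rho,B_0)$ for a constant $B_0$. Denote its stationary law by $P_g$, and the density of $\xi_t$ on $I$ by $\varphi_g$.

Let $\Psi$ be the inverse of $u\mapsto u-g(u,\kappa)$, and put

$$\Delta_g(\xi;\kappa,x)=\pi(\Psi(\xi)|x)\Psi'(\xi)-\pi(\xi|x).$$

Both $\kappa_t$ and $X_{t-1}$ are $\mathcal F_{t-2}$-measurable. Conditioning on $\mathcal F_{t-2}$ gives

$$\varphi_g=E_g\pi(\cdot|X_{t-1})+E_g\Delta_g(\cdot\,;\kappa_t,X_{t-1})\quad\text{on }I.\tag{2.6}$$

For a bandwidth $h\le1$, let $\|\phi\|=\max_{0\le j\le\lceil s\rceil}h^j\sup_I|\phi^{(j)}|$, and let $\|\phi\|_+$ be the same norm with one more derivative. By interpolation, $\|\phi\|\lesssim h^s$ implies that $\phi$ lies in a fixed Hölder ball of order $s$. Put

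$$\Lambda_g(\kappa)=\mathbf 1\{g(\cdot,\kappa)\not\equiv0\}+\sup_{a\le x\le1}\big(\|\Delta_g(\cdot\,;\kappa,x)\|_++\|\partial_x\Delta_g(\cdot\,;\kappa,x)\|_+\big).$$

Given a partition of $\mathbb R^d$ into cubes $Q$, a *prior* is the law of $g=\sum_Qg_Q$, where the $g_Q$ are independent perturbations. Each $g_Q$ vanishes with probability at least $1/2$. Otherwise it vanishes outside a set $\{|\kappa-z|_\infty<R\}\subset Q$ with $z\in\mathcal G$. For two priors $\Pi_+$ and $\Pi_-$ on the same partition, define

$$\bar\Delta_\pm=E_{\Pi_\pm}E_0\Delta_g(\cdot\,;\kappa_t,X_{t-1}),\qquad
M_Q^\pm=E_{\Pi_\pm}\prod_{-n<t\le n}r\big(g_Q(u_t,\kappa_t),Y_te^{-u_t}\big).$$

Let $P_Q$ have density $\prod_{Q'\ne Q}M_{Q'}^+$ with respect to $P_0$. It describes the process that follows the base chain until time $-n$ and (2.5) afterwards, with $g$ drawn from $\Pi_+$ and $g_Q$ set to zero. Given $g$, this process is admissible, and $Y_te^{-u_t}=Z_t$ whenever $\kappa_t\in Q$.

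The next proposition handles the dependence of the stationary law on $g$.

**Proposition 2.1.** *Suppose that $h\to0$, $h^{s+2}\ge n^{-3/4}$, and*

(i). *$\Lambda_g\lesssim1/h$ under both priors, and $\sup_\kappa E_{\Pi_\pm}\Lambda_g(\kappa)\lesssim h^s\delta^{-1/4}$;*

(ii). *$\|\bar\Delta_\pm\|\lesssim h^s$ and $|\bar\Delta_+(\xi_*)-\bar\Delta_-(\xi_*)|\gtrsim h^s$;*

(iii). *$\mathcal I:=\sum_QE_Q(M_Q^+-M_Q^-)^2\le1/4$.*

*Then there is a constant $M_0$ such that $\inf_{\widehat f_n}R_{p,n}(\widehat f_n,\Sigma)\gtrsim h^s$ for $B\ge B_0$ and $M\ge M_0$.*

*Proof.* We first show that

$$E_{\Pi_\pm}\|\varphi_g-\varphi_0-\bar\Delta_\pm\|=o(h^s).\tag{2.7}$$

Let $m=\lceil\ln^2n\rceil$, and consider the process that follows the base chain until time $t-2m$ and (2.5) afterwards. By Lemma 2.1, its law of $(Y_{t-D-1},\dots,Y_{t-1})$ is within $O(e^{-cm})$ of the law under $P_g$. This error is smaller than every power of $1/n$, and we omit it. The likelihood ratio $L$ of this process with respect to $P_0$ satisfies

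$$|L-1|\le L^*:=\prod_{t-2m<i<t}\Big(1+\sup_{0\le y\le C_0\delta}|r(y,Z_i)-1|\Big)-1.$$

The variable $L^*$ does not depend on $g$, and $E_0L^*\lesssim m\delta^{3/4}\lesssim\delta^{1/2}$ by (2.2). Along a given path, the perturbation changes $X_{t-1}$ by $O(\delta)$. Therefore

$$\|E_g\Delta_g-E_0\Delta_g\|\lesssim E_0\big[(L^*+\delta)\Lambda_g(\kappa_t)\big].$$

By (i), the prior mean of the right-hand side is $O(h^s\delta^{1/4})$.

In the same way, $\alpha_g:=P_g\{g(\cdot,\kappa_t)\not\equiv0\}$ has prior mean $O(h^s\delta^{-1/4})$. By (2.2), one step of the base transition kernel moves the $P_g$-law of $Y_t$ by $O(\delta^{3/4}\alpha_g)$ in total variation. That kernel is a strict contraction, because of the lower bound on the densities. So the laws of $Y_t$ under $P_g$ and $P_0$ differ by $O(\delta^{3/4}\alpha_g)$. Also $E_g|X_{t-1}-e^{\Phi(Y_{t-2})}|\lesssim\delta\alpha_g$. Hence

$$\|E_g\pi(\cdot|X_{t-1})-\varphi_0\|\lesssim\delta^{3/4}\alpha_g,$$

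and this has prior mean $o(h^s)$.

Finally, $E_0\Delta_g=\sum_QT_Q$, where the functions $T_Q=E_0\Delta_{g_Q}$ are independent. Lemma 2.2 (i) and condition (i) give $\|T_Q\|_+\lesssim1/(nh)$ and $\sum_QE\|T_Q\|_+\lesssim h^s\delta^{-1/4}$. We use the Sobolev inequality

$$\|\phi\|^2\lesssim h^{-1}\sum_{j\le\lceil s\rceil+1}h^{2j}\int_I|\phi^{(j)}|^2$$

and add variances. The result is

$$E_{\Pi_\pm}\|E_0\Delta_g-\bar\Delta_\pm\|^2\lesssim\frac{h^s\delta^{-1/4}}{nh^2}=o(h^{2s}).$$

With (2.6), this proves (2.7). By (ii), with prior probability $1-o(1)$ the model belongs to $\Sigma$, for a suitable $M_0$, and $\varphi_g(\xi_*)=\varphi_0(\xi_*)+\bar\Delta_\pm(\xi_*)+o(h^s)$.

Now let $P_\pm$ be the mixture over $\Pi_\pm$ of the processes that follow the base chain until time $-n$ and (2.5) afterwards. Only one cube acts at each time, so $dP_\pm/dP_0=\prod_QM_Q^\pm$ on $\mathcal F_n$. Since $\ln x\le x-1$, $E_QM_Q^\pm=1$ and $M_Q^-\ge1/2$,

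$$\mathrm{KL}(P_+,P_-)\le\sum_QE_Q\Big[M_Q^+\Big(\frac{M_Q^+}{M_Q^-}-1\Big)\Big]=\sum_QE_Q\frac{(M_Q^+-M_Q^-)^2}{M_Q^-}\le2\mathcal I\le\frac12.$$

By Pinsker's inequality and Lemma 2.1, the two mixtures of the *stationary* laws of $(Y_1,\dots,Y_n)$ are at total variation distance at most $1/2+o(1)$.

Given an estimator of $\varphi(\xi_*)$, consider the test that chooses the nearer of the two values $\varphi_0(\xi_*)+\bar\Delta_\pm(\xi_*)$. Under one of the priors it errs with probability at least $1/4-o(1)$. By (ii) and (2.7), the estimator therefore has an error of order $h^s$ with probability at least $1/5$ for some model in $\Sigma$. $\square$

**Theorem 2.1.** *Assume (U) or (A), and let $s>0$, $\rho\in(0,1)$ and $1\le p<\infty$. There are constants $B_0$ and $M_0$ such that, for $B\ge B_0$ and $M\ge M_0$,*
$$\inf_{\widehat f_n}R_{p,n}(\widehat f_n,\Sigma)\gtrsim\psi_n.$$

*Proof under (U).* Put $h=c_1(\delta^v/n)^{1/(2s+2v+1)}$ and $\eta=h/\delta$, where $c_1>0$ is small. Then $h^{s+2}\ge n^{-3/4}$. The number $\eta$ is at most a negative power of $n$, whereas $1/\delta$, $1/q$ and $d^d$ are $n^{o(1)}$.

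*Step 1: the perturbations.* Fix three smooth functions with values in $[0,1]$:

- $S$ is nondecreasing, $S=0$ on $(-\infty,-1/2]$, $S=1$ on $[1/2,\infty)$, and $S'(0)>0$;
- $b=1$ on $(-\infty,2]$, $b=0$ on $[5,\infty)$, and $|b'|\le1/2$;
- $\chi$ has compact support, $\chi=1$ on $[0,5]$, and $|\chi'|\le1/4$.

For $w=(u-\xi_*)/\delta$ and $A\in[0,1]$, define $w_1$ by

$$w=w_1+A\,S\big((w_1-1)/\eta\big)\,b(w_1).$$

The right-hand side has derivative at least $1/2$ in $w_1$. Hence $0<\partial_ww_1\le2$ and $-2\le\partial_Aw_1\le0$. Moreover, $w_1=w$ unless both lie in $[0,5]$, so $\chi(w_1)=\chi(w)$. For a centre $z$ and $\theta\in[0,v]$, put

$$g_\theta=\delta\big[w-w_1+A(1+\theta\eta)\chi(w)\big],\qquad A=A(\kappa-z).$$

Then $(u-g_\theta-\xi_*)/\delta=w_1-A(1+\theta\eta)\chi(w_1)$. This is a smooth function of $w_1$ with bounded derivatives and slope at least $1/2$. So $g_\theta$ is a perturbation, and

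$$g_\theta=g_0+\theta Ah\chi(w),\qquad g_0\ge A\delta\chi(w),\qquad\partial_Ag_0\ge\delta\chi(w).\tag{2.8}$$

The perturbation compresses a mass of order $A\delta$ into an interval of length $h$. Indeed, differentiating the inverse map shows that, for each fixed $j$ and with $y=(\xi-\xi_*)/\delta$,

$$h^j|\Delta_{g_\theta}^{(j)}(\xi)|\lesssim\mathbf 1\{A>0\}\Big(1+\eta^{-1}\mathbf 1\big\{|y-1+A(1+\theta\eta)|\le\eta/2\big\}\Big).\tag{2.9}$$

The same bound holds for $\partial_x\Delta_{g_\theta}$. When $A=1$ and $\theta=0$, we have $\Psi'(\xi_*)=1+S'(0)/\eta$, and so $\Delta_{g_0}(\xi_*)\gtrsim1/\eta$.

*Step 2: the priors.* Partition $\mathbb R^d$ by a grid of cubes of side $16Rd$. Averaging over translations of the grid, we may assume that $\kappa_t$ is at distance at least $2R$ from all faces with $P_0$-probability at least $3/4$.

Put $V=(2R-2)^d$ and $\beta=h^s\eta/V$. In each cube, choose at most one centre $z$, with sub-probability density $\beta$ on the points of $\mathcal G$ at distance at least $R$ from the faces. The probability of choosing a centre is at most $h^sn^{o(1)}\le1/2$. Given $z$, take $g_Q=g_\theta$, where the integer $\theta\in[0,v]$ has probabilities $2^{1-v}\binom v\theta$. Under $\Pi_+$ it runs over the even values, and under $\Pi_-$ over the odd ones.

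For fixed $\kappa$, the centres with $A=1$ have volume $V$, and those with $A>0$ have volume $V/q$. For an interval $T\subset(0,1)$,

$$\mathrm{vol}\{z:A(\kappa-z)\in T\}\le d\,|T|\,V/q.\tag{2.10}$$

By (2.9), $\Lambda_g\lesssim1/\eta$ and $E_{\Pi_\pm}\Lambda_g\lesssim h^s/q$. This gives condition (i).

For fixed $\xi$, the inner indicator in (2.9) confines $A$ to an interval of length at most $\eta$. So centres with $0<A<1$ contribute $O(\beta Vd/q)=o(h^s)$ to $\|\bar\Delta_\pm\|$, and centres with $A=1$ contribute $O(h^s)$. At $\xi=\xi_*$ and $A=1$, the indicator vanishes unless $\theta=0$. Hence $\bar\Delta_-(\xi_*)=o(h^s)$. On the other hand, $\bar\Delta_+(\xi_*)\gtrsim\beta V/\eta=h^s$, by the choice of the grid and Lemma 2.2 (iii). This gives condition (ii).

*Step 3: the information bound.* Let $L_t(z,\theta)$ be the product of the likelihood ratios of $g_\theta$ over the visits to $z$ in $(-n,t]$. Write $\nabla L=\sum_{\theta=0}^v(-1)^\theta\binom v\theta L(\theta)$. Then

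$$M_Q^+-M_Q^-=2^{1-v}\beta\int\nabla L_n(z)\,dz,$$

where the integral runs over the possible centres in $Q$. Under $P_Q$, the process $\int\nabla L_t(z)\,dz$ is a martingale starting from $0$. Its second moment is the sum of the second moments of its increments.

Call a visit *singular* if $\Gamma_t=-\ln Z_t$ lies in $[g_0,g_v]$. Given $\mathcal F_{t-1}$, this has probability $O(h\delta^{v-1})$. By (2.1) and (2.8), the factor of a singular visit is $O(\eta^{v-1})$ for all $\theta\in[0,v]$. The factor of any other visit is smooth in $\theta$, with $j$-th derivative $O(\eta^j)$. All factors are at most $2$. After $k$ visits, Leibniz's rule therefore gives

$$|\nabla L_t|\lesssim3^k\big(\eta^v+\eta^{v-1}\mathbf 1\{\text{one of the }k\text{ visits is singular}\}\big).\tag{2.11}$$

Split the increment at time $t$ as $I_t+I_t'$. The part $I_t$ comes from centres visited for the first time, and $I_t'$ from centres visited before.

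The part $I_t$ vanishes unless $\kappa_t\in Q$ and $\chi(w_t)>0$, where $w_t=(u_t-\xi_*)/\delta$. By (2.8), for given $w_t$ and $\Gamma_t$, the values of $A$ that make the visit singular lie in an interval of length $v\eta$. From (2.10) and (2.11),

$$|I_t|\lesssim V\eta^{v-1}\mathbf 1\{\text{the visit is singular for }A=1\}+Vd\,\eta^v/q .$$

Since $h\delta^{v-1}=\eta\delta^v$ and $\eta d^2q^{-2}=o(\delta^v)$, it follows that

$$E_QI_t^2\lesssim V^2\eta^{2v-1}\delta^v\,P_Q\{\kappa_t\in Q,\ \chi(w_t)>0\}.$$

Given $\mathcal F_{t-2}$, the event $\chi(w_t)>0$ has probability $O(\delta)$. Let $\nu$ be the law of $\kappa_t$ for the base chain started from $u_{t-D}=u_+$. As $r(g,\cdot)\le e^g$, the $P_Q$-law of $\kappa_t$ is at most $e^{u_+-u_-+C_0\delta D}\nu\lesssim\nu$. Consequently,

$$\beta^2\sum_Q\sum_tE_QI_t^2\lesssim nh^{2s}\eta^{2v+1}\delta^{v+1}.\tag{2.12}$$

We turn to $I_t'$. By (2.4) and Lemma 2.2 (ii), a centre $z\in\mathcal G$ receives at least $k$ visits with probability at most $2n\mu_R(z)\delta^{J(k-1)}$. Requiring one of the first $k$ visits to be singular multiplies this bound by $O(kh)$, because Lemma 2.2 (ii) is conditional on the observation made at the visit. Apply the Cauchy–Schwarz inequality over the visited centres, which have volume $(2R)^d$, and then (2.11). We get

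$$\sum_Q\sum_tE_Q(I_t')^2\lesssim(2R)^d\,n\int\mu_R(z)\,dz\sum_{k\ge2}9^k\eta^{2v-2}(\eta^2+kh)\delta^{J(k-1)}\lesssim C^Dn\eta^{2v-1}\delta^J,$$

where $C$ does not depend on $J$. Fix $J$ so large that $C^D\delta^J\le\delta^{v+1}$. Since $\beta\le h^s\eta$, combining this with (2.12) gives

$$\mathcal I\lesssim nh^{2s}\eta^{2v+1}\delta^{v+1}=nh^{2s+2v+1}\delta^{-v}=c_1^{2s+2v+1}.$$

For small $c_1$, condition (iii) holds, and Proposition 2.1 applies. $\square$

*Proof under (A).* Take $J=1$ and $h=\delta/D$, so that $h^s\sim\psi_n$.

*Step 1: the perturbations and priors.* By smoothing the fractional part, we obtain a smooth $1$-periodic function $\gamma_0$ with $0\le\gamma_0\le1$, $\gamma_0'\le1$, and $\gamma_0(w)=w$ on $[0.1,0.9]$. Put $\gamma=(1-\frac1{100D})\gamma_0$.

Partition $\mathbb R^d$ by a grid of cubes $Q$ of side $2R$, with centres $z_Q$. For $\tau\in[0,1)$ and $\theta\in\{0,\dots,D\}$, put

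$$g_Q=\delta G(w-\tau),\qquad G(\sigma)=A\Big[\gamma(\sigma)+1+\frac{\theta}{2D}\Big],$$

where $w=(u-\xi_*)/\delta$ and $A=A(\kappa-z_Q)$. The map $u\mapsto u-g_Q$ has slope at least $1/(100D)$. So $g_Q$ is a perturbation, and $\Lambda_g\le D^C$ for a constant $C$.

Call $Q$ *eligible* if $z_Q\in\mathcal G$ and $\kappa_t\in Q$ implies $Y_{t-2}\le a/4$. Under $\Pi_\pm$, each eligible cube is active with probability $\alpha$, and $(\tau,\theta)$ then has density

$$2^{-D}\binom D\theta\Big[1\pm(-1)^\theta\,\mathrm{Re}\big(\zeta e^{2\pi iD\tau}\big)\Big].$$

On all other cubes, $g_Q=0$. The number $\alpha$, the unit complex number $\zeta$ and the position of the grid are chosen below.

*Step 2: the mean density.* Use the variable $\sigma=w-\tau$ modulo $1$. For fixed $\sigma$, the map from $w$ to $y=(\xi-\xi_*)/\delta=w-G(\sigma)$ is a translation. So, for given $A$, $\theta$ and $x$, the conditional density of $\xi_t$ averaged over $\tau$ equals

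$$\int_0^1\pi\big(\xi+\delta G(\sigma)\,\big|\,x\big)\Big[1\pm(-1)^\theta\,\mathrm{Re}\big(\zeta e^{2\pi iD(y+G(\sigma)-\sigma)}\big)\Big]d\sigma.$$

Replacing $\pi(\xi+\delta G(\sigma)|x)$ by $\pi(\xi|x)$ causes an error $O(\delta)$ in the norm $\|\cdot\|$. Summation over $\theta$ then produces the entire function

$$H(A)=\Big(\frac{1-e^{i\pi A}}2\Big)^D\int_0^1e^{2\pi iD[A(\gamma(\sigma)+1)-\sigma]}\,d\sigma.$$

By Lemma 2.2 (iii), outside an event of $P_0$-probability $O(\delta^{1/2})$, the cube containing $\kappa_t$ is eligible exactly when $Y_{t-2}\le a/4$. In that case $X_{t-1}=e^{u_-}$. Write $A_t=A(\kappa_t-z_Q)$ for this cube, and put $\bar H=E_0[\mathbf 1\{Y_{t-2}\le a/4\}H(A_t)]$. Then

$$\bar\Delta_\pm(\xi)=\pm\alpha\,\pi(\xi|e^{u_-})\,\mathrm{Re}\big(\zeta\bar He^{2\pi i(\xi-\xi_*)/h}\big)+O(\alpha\delta^{1/2})\tag{2.13}$$

in the norm $\|\cdot\|$.

We claim that $|\bar H|\gtrsim q$ for some position of the grid. Under a uniformly random translation of the grid, $A_t$ is independent of the data. It has an atom of mass $q$ at $1$, and the density $\varrho(A)=\frac dR(1-A/R)^{d-1}$ on $(0,1)$. The choice of $\gamma$ gives

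$$|H(1)|\ge0.8\cos(0.02\pi)-0.2>0.59.$$

For real $A$ and $y\ge0$, we have $|H(A+iy)|\le e^{-2\pi Dy}$. Also

$$|H(iy)|\le2^{-D}e^{-2\pi Dy},\qquad|\varrho(iy)|\le d\,e^{d\cdot y},\qquad|\varrho(1+iy)|\le q\,d\,e^{d\cdot y}.$$

Move the integral of $H\varrho$ over $[0,1]$ to the vertical half-lines above $0$ and $1$. Since $2^{-D}\le q$,

$$\Big|\int_0^1H\varrho\Big|\le(2^{-D}+q)\frac d{2\pi D-d}\le0.4\,q.$$

The average of $\bar H$ over translations thus has modulus at least $0.19\,q\,P_0\{Y_{t-2}\le a/4\}$. This proves the claim.

Fix such a grid, and take $\zeta=|\bar H|/\bar H$ and $\alpha=h^s/|\bar H|$. By (2.3), $\alpha\to0$ and $\alpha\lesssim h^s\delta^{-1/8}$. Condition (i) follows from $E_{\Pi_\pm}\Lambda_g\le\alpha D^C$, and condition (ii) follows from (2.13).

*Step 3: the information bound.* Let $L(\tau,\theta)$ be the likelihood ratio of an active cube $Q$. The difference $M_Q^+-M_Q^-$ is an average over $\tau$ of multiples of the $D$-th difference of $L$ in $\theta$, and

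$$|M_Q^+-M_Q^-|\le\sup_\tau\sup_{0\le\theta\le D}|\partial_\theta^DL(\tau,\theta)|.$$

For complex $|\theta|\le2D\delta^{-1/2}$ we have $|g_Q|<r_1$. Cauchy's estimate on discs of radius $D\delta^{-1/2}$ gives

$$|M_Q^+-M_Q^-|\le\delta^{D/2}\prod_{t\text{ visits }z_Q}r^*(Z_t).$$

The left-hand side vanishes if there is no visit. Put $C_1=Er^*(Z)^2$. Conditioning successively at the visits and using Lemma 2.2 (ii), we obtain

$$E_Q(M_Q^+-M_Q^-)^2\le\delta^D\,2n\mu_R(z_Q)\sum_{k\ge1}C_1^k\delta^{k-1}\lesssim n\delta^D\mu_R(z_Q).$$

Now $\sum_Q\mu_R(z_Q)=\|\bar f\|_1^d=n^{o(1)}$ and $\delta^D=e^{-\lambda D^2}\le n^{-2}$. Hence $\mathcal I\to0$, and Proposition 2.1 completes the proof. $\square$

## 3. Localized Estimations

This section shows that the rate $\psi_n$ is attained. We say that an event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$, uniformly over $\Sigma$. Put

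$$W_t=\ln|Y_t|=\xi_t+\varepsilon_t,\qquad\varepsilon_t=\ln|Z_t|.$$

Under both (U) and (A), $Ee^{|\varepsilon_t|/2}<\infty$.

**Lemma 3.1.** *If $\phi:\mathbb R\to[-1,1]$ has Lipschitz constant at most $n$, then w.o.p.*
$$\Big|\frac1n\sum_{t=1}^n\phi(\xi_t)-E\phi(\xi_1)\Big|\le\frac{\ln^4n}{\sqrt n}.$$

*Proof.* Let $m=\lceil\ln^2n\rceil$. By Lemma 2.1 and (1.2),

$$|E[\phi(\xi_t)|\mathcal F_{t-2m}]-E\phi(\xi_t)|\lesssim e^{-cm}+n\rho^m.$$

The remainder $\phi(\xi_t)-E[\phi(\xi_t)|\mathcal F_{t-2m}]$ is the sum of $E[\phi(\xi_t)|\mathcal F_{t-i}]-E[\phi(\xi_t)|\mathcal F_{t-i-1}]$ over $0\le i<2m$. For each $i$ these are bounded martingale differences in $t$. By Azuma's inequality, each of the $2m$ sums over $t$ is at most $\sqrt n\ln n$ in modulus, w.o.p. $\square$

Next we define a forecaster with parameters $(\rho,D)$. As before, $\delta=\rho^D$ and $\ell_j=\rho^{D-j}$. The *cell* of a time $t>D$ is $(\lfloor Y_{t-j}/\ell_j\rfloor)_{1\le j\le D}$. Let $k=\lceil\delta^{-3}\rceil$. Call $t$ *trained* if its cell has occurred at least $k$ times in $(D,t)$. In that case, $\widehat\xi_t$ is the mean of $W_u-E\varepsilon_1$ over the first $k$ of those times $u$, projected onto $[\ln a,0]$. These quantities are $\mathcal F_{t-1}$-measurable. Let $\Upsilon$ be the fraction of untrained times in $\{1,\dots,n\}$.

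**Lemma 3.2.** *For each $J$ there is a constant $D_1$ with the following property. If $D=\lfloor\sqrt{2\ln n/\lambda}\rfloor-D_1$, so that $\delta\sim\delta_n$, then $E\Upsilon\le\delta^J$. Moreover, w.o.p.,*
$$|\widehat\xi_t-\xi_t|\le B_1\delta\quad\text{for all trained }t\le n,\qquad B_1:=1+B/a.$$

*Proof.* By (1.2), the values of $\xi_t$ at two times with the same cell differ by at most $B\delta/a$. Fix $t_1\le n$. The times $t\ge t_1$ that have the cell of $t_1$ are predictable. The exponential supermartingale inequality therefore shows that the sum of the centred $\varepsilon_t$ over the first $k$ of them exceeds $k\delta$ in modulus with probability at most $2e^{-ck\delta^2}\le2e^{-c/\delta}$. A union bound over $t_1$ proves the second assertion.

Each cell accounts for at most $k$ untrained times. To count the cells that occur, group the times by the pattern $b=(\lfloor|Y_{t-j}|\rfloor)_{j\le D}$. A pattern is compatible with at most

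$$N_0=C^D\rho^{-D(D-1)/2}\le C^Dn\delta^{D_1}$$

cells. Since $|Y_t|\le|Z_t|$ and $EZ^2<\infty$, its probability satisfies $P(b)\le\prod_jC(1+b_j)^{-2}$. The expected number of cells that occur is thus at most

$$\sum_b\min\{N_0,nP(b)\}\le N_0^{1/4}n^{3/4}\sum_bP(b)^{3/4}\le (C')^Dn\,\delta^{D_1/4}.$$

So $E\Upsilon\le D/n+2(C')^D\delta^{D_1/4-3}$, which is at most $\delta^J$ for large $D_1$. $\square$

Fix a real even Schwartz function $K$ whose Fourier transform takes values in $[0,1]$, is supported in $[-1,1]$, and equals $1$ near $0$. Put $K_h(\xi)=h^{-1}K((\xi-\xi_*)/h)$. Then $|K_h^{(j)}|\le h^{-j-1}$ for all $j$. The kernel decays rapidly, and all its moments of positive order vanish. Hence local smoothness gives $|EK_h(\xi_1)-\varphi(\xi_*)|\lesssim h^s$. By Lemma 3.1, for $1/n\le h\le1$ and w.o.p.,

$$\Big|\frac1n\sum_{t=1}^nK_h(\xi_t)-\varphi(\xi_*)\Big|\le Ch^s+\frac{\ln^4n}{h\sqrt n}.\tag{3.1}$$

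It remains to estimate the unobserved average in (3.1).

Under (U), integration by parts gives

$$E\big[(1+\partial)^v\phi(W_t)\mid\mathcal F_{t-1}\big]=\phi(\xi_t)\tag{3.2}$$

for smooth $\phi$ that is bounded together with its derivatives. This is the inversion formula of [5, 17] on the logarithmic scale. For a window $\omega>0$, say that $t$ is *retained* if it is untrained or if $|\widehat\xi_t-\xi_*|\le3\omega$. Define

$$\widehat\varphi=\frac1n\sum_{t\text{ retained}}(1+\partial)^vK_h(W_t).\tag{3.3}$$

Under (A), define polynomials $\mathcal P_j$ by $e^{zw}/Ee^{z\varepsilon_1}=\sum_{j\ge0}\mathcal P_j(w)z^j$. Cauchy's estimate on a small circle $|z|=r_0\le1/4$ gives

$$E\mathcal P_j(x+\varepsilon_1)=x^j/j!,\qquad|\mathcal P_j(w)|\le2r_0^{-j}e^{|w|/4}.\tag{3.4}$$

With the even integer $m=2\lfloor\ln n/(16\ln(1/h))\rfloor$, define

$$\widehat\varphi=\frac1n\sum_{t\text{ trained}}\ \sum_{j<m}K_h^{(j)}(\widehat\xi_t)\,\mathcal P_j(W_t-\widehat\xi_t).\tag{3.5}$$

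In both cases, $\widehat f_n(x_0)$ is the projection of $\widehat\varphi$ onto $[0,\ln n]$, divided by $x_0$.

**Theorem 3.1.** *Let $s,M,B>0$, $\rho\in(0,1)$ and $1\le p<\infty$. Use the forecaster of Lemma 3.2 with a sufficiently large constant $J$. Under (U), take $\omega=B_1\delta$ and $h=(\delta^v/n)^{1/(2s+2v+1)}$. Under (A), take $h=C_2\delta/\sqrt{\ln n}$ with a sufficiently large constant $C_2$. Then*
$$R_{p,n}(\widehat f_n,\Sigma)\lesssim\psi_n.$$

*Proof.* Assume (U), and let $1/n\le h\le\omega^2\le1$ be arbitrary for the moment. Call a trained time a *miss* if $|\widehat\xi_t-\xi_t|>2\omega$, and let $\Upsilon'$ be the fraction of misses. If $t$ is neither retained nor a miss, then $|\xi_t-\xi_*|>\omega$, and so

$$|K_h(\xi_t)|\lesssim h^{-1}(h/\omega)^{2s+2}\le h^s.$$

By (3.2),

$$\mathcal N=\sum_{t\text{ retained}}\big[(1+\partial)^vK_h(W_t)-K_h(\xi_t)\big]$$

is a sum of martingale differences. From (3.1), w.o.p.,

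$$|\widehat\varphi-\varphi(\xi_*)|\le\frac{|\mathcal N|}n+\frac{\Upsilon'+n^{-1/2}\ln^4n}h+Ch^s.\tag{3.6}$$

The terms of $\mathcal N$ are $O(h^{-v-1})$. The conditional density of $W_t$ at $w$ is at most $\min\{1,|\xi_t-w|^{v-1}\}$. So the conditional variance of a term is at most a constant times $h^{-2v-1}\min\{1,(|\xi_t-\xi_*|+h)^{v-1}\}$. The sum $\langle\mathcal N\rangle$ of the conditional variances therefore satisfies

$$\langle\mathcal N\rangle\lesssim nh^{-2v-1}(\Theta+\Upsilon'),\qquad
\Theta:=\Upsilon+\frac{\omega^{v-1}}n\,\#\{t\text{ trained and retained}\}.\tag{3.7}$$

The constants in these two bounds depend only on $v$ and $K$.

Now take $B_1\delta\le\omega\lesssim\delta$. W.o.p. there are no misses, and so trained retained times satisfy $|\xi_t-\xi_*|\le5\omega$. Lemma 3.1, applied to a Lipschitz majorant of this event, and the boundedness of $\varphi$ show that there are $O(n\delta)$ such times. For $J\ge pv$ we also have $E\Upsilon^p\le E\Upsilon\le\delta^{pv}$. Hence

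$$(E\Theta^p)^{1/p}\lesssim\delta^v.\tag{3.8}$$

Burkholder's inequality [12, Theorem 2.11] states that $E|\mathcal N|^p\lesssim E\langle\mathcal N\rangle^{p/2}+b^p$ when the martingale differences are bounded by $b$. It gives

$$\frac{(E|\mathcal N|^p)^{1/p}}n\lesssim\Big(\frac{\delta^v}{nh^{2v+1}}\Big)^{1/2}+\frac1{nh^{v+1}}\lesssim h^s.$$

Finally, $n^{-1/2+o(1)}/h=o(h^s)$ because $v\ge1$. The result follows from (3.6).

Assume (A), and let $\exp(-\ln^{2/3}n)\le h\le1/\ln n$. By (3.4), the inner sums in (3.5) have $L^2$-norm at most $C(r_0h)^{-m-1}\le n^{1/8+o(1)}$. Their conditional means are the Taylor polynomials of $K_h$ around $\widehat\xi_t$, evaluated at $\xi_t$. Chebyshev's inequality, Taylor's formula and (3.1) show that, outside an event of probability $n^{-1/4+o(1)}$,

$$|\widehat\varphi-\varphi(\xi_*)|\le\frac\Upsilon h+\frac{h^{-m-1}}n\sum_{t\text{ trained}}\frac{(\xi_t-\widehat\xi_t)^m}{m!}+2n^{-1/4}+Ch^s.\tag{3.9}$$

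For $h=C_2\delta/\sqrt{\ln n}$, both $m/\sqrt{\ln n}$ and $\ln(1/h)/\sqrt{\ln n}$ tend to positive limits that do not depend on $C_2$. By Lemma 3.2, the second term of (3.9) is w.o.p. at most

$$h^{-1}\Big(\frac{eB_1\delta}{hm}\Big)^m\le h^{-1}(C/C_2)^m\le h^s$$

when $C_2$ is large. For $J\ge p(s+2)$, the first term has $L^p$-norm $O(h^s)$. Because of the projection onto $[0,\ln n]$, the exceptional event contributes $o(\psi_n)$ to the risk. $\square$

**Remark 3.1.** Under (U), the ratio of $\psi_n$ to the i.i.d. rate of [17] is

$$\exp\Big(-\frac{sv}{2s+2v+1}\sqrt{2\lambda\ln n}\Big).$$

The exponent of $n$ is thus unchanged, but the i.i.d. rate is not optimal over $\Sigma$. Most of the variance of ordinary deconvolution comes from times at which $X_t$ is far from $x_0$, and the forecast allows those times to be discarded. Under (A), the rate does not depend on the innovation law, and Theorem 2.1 rules out every polynomial rate when $B$ and $M$ are large.

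## 4. Data-driven Estimation

The estimators of Theorem 3.1 depend on $s$, $\rho$ and $B$. This dependence can be removed, because the forecast errors that enter (3.6) and (3.9) can themselves be estimated from the data.

Consider all forecasters with parameters $(e^{-\lambda'},D)$, where $\lambda'=i/\lceil\ln n\rceil$, $1\le i\le\lceil\ln n\rceil^2$ and $1\le D\le\ln n$. Combine each of them with all powers of two $h$, and under (U) all powers of two $\omega$, in the ranges

$$\text{(U)}:\quad n^{-1}\le h\le e^{-\ln^{3/4}n},\quad e^{-\ln^{2/3}n}\le\omega\le1;\qquad\quad\text{(A)}:\quad e^{-\ln^{2/3}n}\le h\le\frac1{\ln n}.$$

This gives estimators $\widehat\varphi_j$ with bandwidths $h_j$, indexed by a set $\mathcal H$ whose size is at most a power of $\ln n$. We attach to each of them an observable error bound $\widehat e_j$.

Under (U), fix a smooth $\vartheta:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. With $\vartheta_\omega=\vartheta(\cdot/\omega)$, put

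$$\widehat\Upsilon'=\Big|\frac1n\sum_{t\text{ trained}}(1+\partial)^v\vartheta_\omega(W_t-\widehat\xi_t)\Big|+\frac{\ln n}{\omega^v\sqrt n},$$

$$\widehat e_j=C_3\bigg[\Big(\frac{(\Theta+\widehat\Upsilon')\ln n}{nh^{2v+1}}\Big)^{1/2}+\frac{\ln n}{nh^{v+1}}\bigg]+\frac{\widehat\Upsilon'+n^{-1/2}\ln^4n}h.$$

Here $C_3$ is a large constant depending only on $p$, $v$ and $K$. Under (A), put

$$\widehat e_j=\frac\Upsilon h+h^{-m-1}\Big|\frac1n\sum_{t\text{ trained}}\mathcal P_m(W_t-\widehat\xi_t)\Big|+3n^{-1/4}.$$

The index $j_0$ is selected as follows:

(i). $\widehat b_j:=\max\limits_{j':\,h_{j'}\le h_j}\big[|\widehat\varphi_j-\widehat\varphi_{j'}|-\widehat e_j-\widehat e_{j'}\big]_+$;

(ii). $j_0$ minimizes $\widehat b_j+\widehat e_j$ over $\mathcal H$.

Let $\widehat f_n^{\,*}(x_0)$ be the projection of $\widehat\varphi_{j_0}$ onto $[0,\ln n]$, divided by $x_0$. Apart from the data, it uses only $x_0$, $a$, $f_Z$ and $p$.

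**Theorem 4.1.** *Let $1\le p<\infty$. For every $s,M,B>0$ and every $\rho\in(0,1)$,*
$$R_{p,n}(\widehat f_n^{\,*},\Sigma)\lesssim\begin{cases}(\delta_n^v\ln n/n)^{\frac s{2s+2v+1}}&\text{under (U)},\\[1mm](\delta_n/\sqrt{\ln n})^s&\text{under (A)}.\end{cases}$$

*Proof.* We first show that

$$|\widehat\varphi_j-\varphi(\xi_*)|\le\widehat e_j+Ch_j^s\qquad\text{for all }j\in\mathcal H,\tag{4.1}$$

outside an event of probability $O(n^{-p})$ under (U), and $O(n^{-1/5})$ under (A). By the final projection, such an event contributes negligibly to the risk.

Under (U), (3.2) and Azuma's inequality show that, w.o.p., the average in the definition of $\widehat\Upsilon'$ is within $\omega^{-v}n^{-1/2}\ln n$ of

$$\frac1n\sum_{t\text{ trained}}\vartheta_\omega(\xi_t-\widehat\xi_t)\ge\Upsilon'.\tag{4.2}$$

So $\Upsilon'\le\widehat\Upsilon'$. For martingale differences bounded by $b$, Freedman's inequality [10] gives

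$$P\{|\mathcal N|\ge x,\ \langle\mathcal N\rangle\le y\}\le2\exp\Big(-\frac{x^2}{2(y+bx)}\Big).$$

Apply it with $b\sim h^{-v-1}$ and $y=2^ib^2$, $0\le i\le\lceil\log_2n\rceil$. With probability $1-O(n^{-p})$, all candidates then satisfy $|\mathcal N|\lesssim(\langle\mathcal N\rangle\ln n)^{1/2}+b\ln n$, with a constant depending only on $p$. Now (3.6) and (3.7) give (4.1).

Under (A), (3.4) and Chebyshev's inequality show that the second terms of $\widehat e_j$ and of (3.9) differ by at most $n^{-1/4}$, except with probability $n^{-1/4+o(1)}$. A union bound over $\mathcal H$ gives (4.1).

On the event (4.1) we have $\widehat b_j\le2Ch_j^s$. For every $j\in\mathcal H$, the selection rules give

$$|\widehat\varphi_{j_0}-\widehat\varphi_j|\le\widehat b_{j_0}+\widehat e_{j_0}+\widehat b_j+\widehat e_j\le2(\widehat b_j+\widehat e_j).$$

Consequently,

$$|\widehat\varphi_{j_0}-\varphi(\xi_*)|\lesssim\min_{j\in\mathcal H}\big(h_j^s+\widehat e_j\big).\tag{4.3}$$

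It remains to exhibit one good candidate. Take the largest grid value $\lambda'\le\lambda$. Then $\mathcal M(\rho,B)\subset\mathcal M(e^{-\lambda'},B)$ and $e^{-\sqrt{2\lambda'\ln n}}\sim\delta_n$. The constants in Lemma 3.2 are uniform for $\lambda'$ near $\lambda$, so one of the candidate forecasters satisfies that lemma with $\delta\sim\delta_n$.

Under (U), choose $\omega\in[B_1\delta,2B_1\delta]$ and $h\sim(\delta^v\ln n/n)^{1/(2s+2v+1)}$. W.o.p. the sum in (4.2) vanishes, and so $\widehat\Upsilon'\le n^{-1/2+o(1)}$. With (3.8), this gives $(E\widehat e_j^{\,p})^{1/p}\lesssim h^s$.

Under (A), choose $h$ between $C_2\delta/\sqrt{\ln n}$ and twice that value. By the proof of Theorem 3.1, $\widehat e_j\le\Upsilon/h+h^s+4n^{-1/4}$ outside the exceptional events, and $\Upsilon/h$ has $L^p$-norm $O(h^s)$.

In both cases (4.3) completes the proof. $\square$

**Remark 4.1.** Under (A), adaptation to the smoothness and the memory costs only a constant factor. Under (U), it costs the same logarithmic factor as the data-driven estimator of [17], and we have not shown that this factor is necessary. Even with it, the rate of Theorem 4.1 is $o(n^{-s/(2s+2v+1)})$. So over $\Sigma$, the data-driven estimator improves on the rate that is optimal for independent data with known smoothness.
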